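# Asymptotically exact error bounds for greedy approximation with free relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Weak Greedy Algorithm with Free Relaxation (WGAFR), applied to an element within distance $\varepsilon$ of $A$ times the closed convex hull of a dictionary. For each space $L_p$, $1<p<\infty$, and each constant weakness parameter, we find the worst-case error after $m$ steps over all dictionaries and all such elements. Its excess over $\varepsilon$ is determined up to a factor $1+o(1)$, uniformly in $0\le\varepsilon\le A$. We then compare the WGAFR with the Weak Chebyshev Greedy Algorithm (WCGA) through the inequality $\|f_m\|^2\le\varepsilon^2+CA^2/m$, for exact greedy steps. Over the spaces with 2-smoothness constant $K>1$, the best $C$ is $4K$ for both algorithms. For $K=1$, that is, in Hilbert space, it is $4$ for the WGAFR but less than $2.5$ for the WCGA. The latter bound also holds for a relaxed algorithm that stores one extra vector.

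## 1. Introduction

Let $X$ be a real smooth Banach space, and let $F_x$ denote the norming functional of $x\ne0$. A dictionary is a symmetric subset $\mathcal D$ of the unit ball whose span is dense. Its closed convex hull is $A_1(\mathcal D)$. Fix a weakness sequence $\tau=\{t_k\}\subset[0,1]$. Both algorithms below start from $f_0:=f$, $G_0:=0$.

**WGAFR.** Step $m\ge1$ has three parts.

1). Choose $\varphi_m\in\mathcal D$ with $F_{f_{m-1}}(\varphi_m)\ge t_m\sup_{g\in\mathcal D}F_{f_{m-1}}(g)$.

2). Let $G_m$ be nearest to $f$ among the elements $(1-w)G_{m-1}+\lambda\varphi_m$, $w\in\mathbb R$, $\lambda\ge0$.

3). Put $f_m:=f-G_m$.

**WCGA.** Parts 1) and 3) are the same, and $G_m$ is nearest to $f$ in $\operatorname{span}(\varphi_1,\dots,\varphi_m)$.

We work in the noisy data setting
$$\|f-h\|\le\varepsilon,\qquad h/A\in A_1(\mathcal D).\tag{1.1}$$
For $1<q\le2$ write $q':=q/(q-1)$ and $T_m:=\sum_{k\le m}t_k^{q'}$. Temlyakov [T] introduced the WGAFR and proved that both algorithms satisfy
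$$\|f_m\|\le\max\bigl(2\varepsilon,\ C(q,\gamma)(A+\varepsilon)(1+T_m)^{-1/q'}\bigr)\tag{1.2}$$
when the modulus of smoothness is at most $\gamma u^q$. In Hilbert space he obtained $\|f_m\|\le\varepsilon+A(1+T_m)^{-1/2}$, again for both. He concluded that free relaxation performs as well as the much more expensive Chebyshev step. We determine how far these bounds can be improved for the WGAFR, and we test that conclusion at the level of exact constants.

We measure smoothness by the inequality
$$\|x+y\|^q\le\|x\|^q+q\|x\|^{q-1}F_x(y)+K\|y\|^q,\qquad x\ne0.\tag{1.3}$$
It holds for some $K$ exactly when the modulus of smoothness is $O(u^q)$ (see [X]). In $L_p=L_p[0,1]$ it holds with $q=\min(p,2)$ and $K=K_p$, where
$$K_p:=p-1\quad(p\ge2),\qquad K_p:=\max_{0\le\alpha\le1/2}\bigl((1-\alpha)^p-\alpha^p+p\alpha^{p-1}\bigr)\quad(p<2).$$
For $p\ge2$ see [X]. The case $p<2$ is recalled in Section 3. When $q=2$ and $K=1$, inequality (1.3) characterizes Hilbert spaces.

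Assume $T_m>0$, and define $z_m>0$ by
$$J_\varepsilon(z_m)=\frac{T_m}{q'K^{q'-1}A^{q'}},\qquad J_\varepsilon(z):=\int_z^\infty\frac{dx}{(\varepsilon+x)x^{q'}}.\tag{1.4}$$
Our first theorem is a careful version of the usual upper estimate.

**Theorem 1.1.** *Under (1.1) and (1.3), the WGAFR and the WCGA satisfy $\|f_m\|\le\varepsilon+z_m$. In particular,*
$$\|f_m\|\le\varepsilon+K^{1/q}AT_m^{-1/q'},\qquad \|f_m\|^q\le\varepsilon^q+q^qKA^qT_m^{1-q}.\tag{1.5}$$

The main result is that, for the WGAFR in $L_p$, the quantity $z_m$ is asymptotically exact at all noise levels $\varepsilon\le A$.

**Theorem 1.2.** *Let $1<p<\infty$, $q=\min(p,2)$, $K=K_p$, $\tau=\{t\}$ with $t\in(0,1]$, and $\eta>0$. For $m\ge m_0(p,t,\eta)$, $A>0$ and $0\le\varepsilon\le A$, there are a dictionary of unit vectors in $L_p$, elements $f,h$ satisfying (1.1), and a realization of the WGAFR such that*
$$\|f_m\|\ge\varepsilon+(1-\eta)z_m.$$
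*If $t=1$, the first $m$ steps of the algorithm are uniquely determined.*

The two constants in (1.5) are therefore best possible in every $L_p$. The first is attained asymptotically for $\varepsilon=0$, and the second for every fixed $\varepsilon\in(0,A]$. Between these regimes one needs (1.4). For instance, if $p=2$, $t=1$ and $\varepsilon=Am^{-1/2}$, the worst-case error is asymptotically $1.736\ldots\cdot Am^{-1/2}$.

Next we show that, when the noise dominates, the Chebyshev step gains nothing in the worst case, even in spaces arbitrarily close to Hilbert space.

**Theorem 1.3.** *Let $q=2$, $K>1$ and $\eta>0$. There is $M=M(K,\eta)$ with the following property. Suppose $T_m\ge M$ and $T_m\varepsilon^2\ge MA^2$. Then there are a norm on $\ell_2$ satisfying (1.3) and within a factor $1+\eta$ of the usual norm, a dictionary of unit vectors, elements $f,h$ satisfying (1.1), and a realization of the WCGA such that*
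$$\|f_m\|^2\ge\varepsilon^2+(4K-\eta)A^2/T_m.$$
*If $\tau=\{1\}$, this holds for every realization.*

The assumption $K>1$ cannot be dropped. Theorem 5.1 gives a smaller constant in Hilbert space, both for the WCGA and for an algorithm with a three-dimensional relaxation step. Together these results give the following comparison.

**Corollary 1.4.** *Let $\tau=\{1\}$. Consider the least $C$ such that (1.1) implies $\|f_m\|^2\le\varepsilon^2+CA^2/m$ for all $m$, all dictionaries, and all spaces satisfying (1.3) with $q=2$ and a given $K$. For the WGAFR, $C=4K$ for all $K\ge1$. For the WCGA, $C=4K$ if $K>1$, whereas $C<2.5$ if $K=1$.*

Theorems 1.1, 1.2 and 1.3 are proved in Sections 2, 3 and 4. Section 5 treats Hilbert space, and Section 6 discusses earlier work.

## 2. The upper bound

Write $F_k:=F_{f_k}$. In both algorithms $G_k$ is a nearest point in a cone, so
$$F_k(G_k)=0,\qquad F_k(f)=\|f_k\|.\tag{2.1}$$

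**Proof of Theorem 1.1.** The numbers $y_k:=\|f_k\|$ do not increase, and we may assume $y_m>\varepsilon$. By (1.1) and (2.1),
$$F_{k-1}(\varphi_k)\ge\delta_k:=t_k(y_{k-1}-\varepsilon)/A.$$
Applying (1.3) to $f_{k-1}-\lambda\varphi_k$ with $\lambda=y_{k-1}(\delta_k/K)^{q'-1}$ gives
$$y_k^q\le y_{k-1}^q\bigl(1-(q-1)K^{1-q'}\delta_k^{q'}\bigr).$$
By Bernoulli's inequality, $(y_{k-1}/y_k)^{q'}\ge1+K^{1-q'}\delta_k^{q'}$. Since $u/(u-\varepsilon)$ is nonincreasing,
$$\int_{y_k}^{y_{k-1}}\frac{du}{u(u-\varepsilon)^{q'}}\ge\frac{(y_{k-1}/y_k)^{q'}-1}{q'(y_{k-1}-\varepsilon)^{q'}}\ge\frac{t_k^{q'}}{q'K^{q'-1}A^{q'}}.$$
Summation yields $J_\varepsilon(y_m-\varepsilon)\ge J_\varepsilon(z_m)$, that is, $y_m\le\varepsilon+z_m$.

The first bound in (1.5) follows from $J_\varepsilon\le J_0$. For the second, use $u^q-\varepsilon^q\le qu^{q-1}(u-\varepsilon)$ and integrate with respect to $u^q-\varepsilon^q$. This gives
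$$J_\varepsilon(z)\le\frac{q^{q'-1}}{q'-1}\bigl((\varepsilon+z)^q-\varepsilon^q\bigr)^{1-q'},\tag{2.2}$$
and it remains to take $z=z_m$. $\square$

For fixed $\varepsilon>0$ and $z\to0$, both sides of (2.2) are asymptotic to $z^{1-q'}/((q'-1)\varepsilon)$. This justifies the comment after Theorem 1.2. We will also use
$$J_\varepsilon(z)\le\frac{1}{(q'-1)(\varepsilon+z)z^{q'-1}},\qquad J_\varepsilon(Lz)\le\frac{J_\varepsilon(z)}{L}\quad(L\ge1).\tag{2.3}$$

**Remark 2.1.** If $F_{k-1}(\varphi_k)>0$, the restriction $\lambda\ge0$ in the WGAFR is inactive. Indeed, by (2.1), the error of $(1-w)G_{k-1}+\lambda\varphi_k$ is at least $\|f_{k-1}\|-\lambda F_{k-1}(\varphi_k)$.

In our examples we construct the selected elements first and complete the dictionary afterwards.

**Lemma 2.2.** *Let $X$ be infinite-dimensional, let $\varphi_1,\dots,\varphi_m$ be unit vectors, and let $\|h\|<A$. Suppose that functionals $F_0,\dots,F_{m-1}$ and numbers $\sigma_k$ satisfy $|F_{k-1}(h)|/A<\sigma_k$. Then there is a dictionary $\mathcal D=\mathcal D_0\cup\{\pm\varphi_1,\dots,\pm\varphi_m\}$ of unit vectors such that $h/A\in A_1(\mathcal D)$ and $|F_{k-1}|<\sigma_k$ on $\mathcal D_0$ for every $k$.*

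**Proof.** Let $\mathcal D_0$ consist of all unit vectors satisfying these inequalities. It is relatively open in the sphere and contains a unit vector $v$ annihilated by all the $F_k$. Hence it spans $X$. The line $h/A+\mathbb Rv$ meets the sphere in two points of $\mathcal D_0$, and $h/A$ lies between them. $\square$

## 3. The lower bound for the WGAFR

To attain Theorem 1.1, nearly every step must be almost extremal for (1.3), and the norming functionals must almost norm the noise $f-h$. We achieve both by placing a small sawtooth in the residual and moving it by one coordinate at each step. The jump of the sawtooth makes the step extremal. Its slopes return the used coordinates to zero, so that their contributions do not accumulate.

Throughout this section $q=\min(p,2)$ and $K=K_p$.

For $p<2$ consider, on the real line,
$$\Theta(\alpha):=|1-\alpha|^p-|\alpha|^p+p|\alpha|^{p-1}\operatorname{sgn}\alpha=p(p-1)\int_0^1(1-s)|\alpha-s|^{p-2}\,ds.$$
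By homogeneity, $\sup\Theta$ is the best constant in the scalar version of (1.3). Integration then gives (1.3) in $L_p$. The integral shows that $\Theta(\alpha)\le\Theta(0)$ for $\alpha\le0$ and $\Theta(\alpha)\le\Theta(1-\alpha)$ for $\alpha\ge1/2$. Also $\Theta'(0+)=\infty$. Thus the maximum is attained at some $\alpha\in(0,1/2]$, which we fix. For $p\ge2$ we set $\alpha:=1/2$. In all cases
$$V:=\alpha^{q-1}+(1-\alpha)^{q-1}=(1-\alpha)^q-\alpha^q+q\alpha^{q-1}.\tag{3.1}$$
For $p<2$ this follows from $\Theta'(\alpha)=0$, which reads $(q-1)\alpha^{q-2}=V$. Consequently $K=\kappa V$, where $\kappa:=\max(1,p-1)$.

Define a sequence $a$ on $\mathbb Z$ by
$$a_l:=\alpha\,\frac{n+1-l}{n}\quad(1\le l\le n),\qquad a_l:=-(1-\alpha)\frac{n+l}{n}\quad(-n<l\le0),$$
and $a_l:=0$ otherwise. Let $(Sa)_l:=a_{l-1}$, and put
$$a_l^*:=|a_l|^{q-1}\operatorname{sgn}a_l,\qquad d:=a-Sa,\qquad c_i:=\langle a^*,S^{i-1}d\rangle.$$

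**Lemma 3.1.** *As $n\to\infty$, we have $c_1\to V/q$ and $c_0\to-V/q'$. For large $n$,*
$$\max_{i\ne1}|c_i-c_0|<c_1-c_0.\tag{3.2}$$

**Proof.** We have
$$c_i=a_i^*-\frac\alpha n\sum_{l=i+1}^{i+n}a_l^*-\frac{1-\alpha}{n}\sum_{l=i-n}^{i-1}a_l^*.$$
The limits follow from Riemann sums and (3.1). The oscillation of $a^*$ is $V$, so $c_i\ge-V$. Hence $c_i-c_0>-(c_1-c_0)$ for large $n$.

It remains to show that $c_i<c_1$ for $i\ne1$. For $1\le i\le n$,
$$c_{i+1}-c_i=a_{i+1}^*-a_i^*+\frac{\alpha a_{i+1}^*-(1-\alpha)a_i^*+(1-\alpha)a_{i-n}^*}{n}<0,$$
because $0\le a^*_{i+1}<a^*_i$, $a^*_{i-n}\le0$ and $\alpha\le1/2$. For $i>n$ we have $c_i\le0$. For $i\le0$ we have $a_i^*\le a_l^*\le0$ when $l<i$, and therefore
$$c_i\le\alpha(1-\alpha)^{q-1}<\alpha^{q-1}\le V/q.$$
Only finitely many $c_i$ are nonzero, so (3.2) follows. $\square$

We now describe the subspace of $L_p$ in which the algorithm will run. Let $H$ be Euclidean, with norm $|\cdot|$ and orthonormal basis $e,e_1,\dots,e_N$. Put $U:=\operatorname{span}(e_2,\dots,e_N)$. Let $Y$ be the space of finitely supported sequences on $\mathbb Z$, with unit vectors $u_l$. For $\xi\in H$ and $b\in Y$ set
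$$\|\xi+b\|^p:=\begin{cases}|\xi|^p+\sum_l|b_l|^p,&p\le2,\\[2pt]\mathbb E\,\bigl|\xi+\bigl(\sum_lb_lr_l\bigr)e\bigr|^p,&p>2,\end{cases}$$
where the $r_l$ are independent random signs. Representing $H$ by Gaussian variables embeds this space isometrically in $L_p$.

The norm is invariant under $S$. Moreover, $\|u_l\|=1$ and $\|b\|\le C_p\|b\|_{\ell_q}$, by Khintchine's inequality if $p>2$. In particular, $\|d-u_1\|\to0$ as $n\to\infty$. For $\xi\in H\setminus\{0\}$, the functional $F_\xi$ equals $\langle\xi/|\xi|,\cdot\rangle$ on $H$ and vanishes on $Y$.

**Lemma 3.2.** *Let $x=se_1+ye+b$, where $y>0$ and $(|s|+\sum_l|b_l|)/y\to0$. Then $F_x(e)>0$, and $w:=F_x/F_x(e)$ vanishes on $U$ and satisfies, uniformly in $l$,*
$$w(e_1)=(1+o(1))\frac sy,\qquad w(u_l)=(\kappa+o(1))\Bigl|\frac{b_l}{y}\Bigr|^{q-1}\operatorname{sgn}b_l.$$

**Proof.** For $p\le2$ this follows by differentiating the norm. For $p>2$ put $\tilde y:=y+\sum b_lr_l$ and $\Psi(v):=(s^2+v^2)^{(p-2)/2}$. The functional $F_x$ vanishes on $U$. Up to a common positive factor, its values at $e,e_1,u_l$ are
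$$\mathbb E\,\Psi(\tilde y)\tilde y,\qquad s\,\mathbb E\,\Psi(\tilde y),\qquad\mathbb E\,\Psi(\tilde y)\tilde y\,r_l.$$
We have $\tilde y=(1+o(1))y$, and in this range the derivative of $\Psi(v)v$ is $(p-1+o(1))y^{p-2}$. In the last expectation, average over $r_l$ first and apply the mean value theorem. $\square$

**Proof of Theorem 1.2.** We may take $\eta\le1/10$. Let $h:=Re_1$ and
$$\xi:=-c_0/V,\qquad\nu:=\|\xi h+d\|,\qquad\theta:=\frac{c_1-c_0}{\nu V}.$$
As $n\to\infty$ and $R\to0$, we have $\xi\to1/q'\le1/2$ and $\nu,\theta\to1$. Fix $n$ and $0<R<\min(t,1/10)$ so that (3.2) holds and
$$0<\xi<(1+\eta)/q',\qquad\xi/\nu<3/4,\qquad\theta>1-\eta.\tag{3.3}$$
Fix $N$ with $\sum_{k=3}^{N-1}1/(2k)>5/\eta$.

For $0\le\varepsilon\le2$ put $f:=h+\varepsilon e$, and define $z=z(\varepsilon)$ by $J_\varepsilon(z)=m/(q'K^{q'-1})$. By (2.3),
$$(\varepsilon+z)z^{q'-1}=O(1/m),\qquad z\to0.\tag{3.4}$$
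From now on, $O$ and $o$ refer to $m\to\infty$. They are uniform in $\varepsilon$ and in the step numbers. The proof has four parts.

**I. The initial steps.** Their purpose is to give the approximant a component along $-e$ much larger than $z$, using only elements whose component along $-e$ is smaller than $z$. Such elements will not compete in later greedy steps.

Put $x_k:=1/(2k)$ for $3\le k\le N$, $g_j:=\sum_{i=j+1}^Nx_ie_i$ for $j\ge1$, and
$$\psi_1:=(1-\eta)(h+g_1),\qquad\psi_2:=\tfrac12(h+g_2)-\omega e_2,\qquad\psi_k:=-e_k\quad(3\le k\le N).$$
Here $x_2,\omega>0$ are chosen so that $|\psi_1|=|\psi_2|=1$. For $2\le j<N$ we have $|g_j|^2<1/(4j)<x_{j+1}$. It follows that $x_2,\omega>0.9$. Also
$$\Bigl(1+\frac{x_2}{2\omega}\Bigr)(h+g_2)=h+g_1+\frac{x_2}{\omega}\psi_2,\qquad h+g_k=h+g_{k-1}+x_k\psi_k\quad(k\ge3).\tag{3.5}$$

For $1\le j<N$ let $G_j^0:=\pi_j(h+g_j)$, where $\pi_j:=R^2/(R^2+|g_j|^2)$. For $s\in\mathbb R$ and $v\in U$,
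$$\langle f-G_j^0,sh+v\rangle=\pi_j\langle g_j,sg_j-v\rangle.$$
Thus $f-G_j^0$ is orthogonal to $\psi_1,\dots,\psi_j$. By (3.5), the $G_j^0$ are the WGAFR approximants for the choices $\psi_1,\psi_2,\dots$.

At each step $j+1\le N$, the element $\psi_{j+1}$ is strictly preferred to the other $\pm\psi_k$ and to $\pm(1-2\eta)h$:

- For $j=0$, compare the coefficients of $h$.
- For $j=1$, the inner product with $\psi_2$ is $\pi_1(x_2^2/2+\omega x_2)>\pi_1$. The others are at most $\pi_1$ in modulus, since $(1-2\eta)|g_1|^2\le1$.
- For $j\ge2$, the inner products with $\psi_k$, $k>j$, are $\pi_jx_k$. The one with $h$ is $\pi_j|g_j|^2<\pi_jx_{j+1}$.

Now put $\beta:=z/4$ and define unit vectors
$$\varphi_k:=\sqrt{1-\beta^2}\,\psi_k-\beta e,\qquad k<N.$$
Let $G_1,\dots,G_{N-1}$ be the approximants produced by these choices. The $\psi_k$ are linearly independent, so $G_j\to G_j^0$, and the coefficients of $G_j$ in the $\varphi_k$ tend to those of $G_j^0$ in the $\psi_k$.

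By (3.5), $h+g_{N-1}$ is a positive combination of $\psi_1,\dots,\psi_{N-1}$ whose coefficients have sum $B>5/\eta$. Hence $G_{N-1}$ is a positive multiple of
$$\Gamma_{N-1}=h-\zeta_{N-1}e+\tilde g,\qquad\zeta_{N-1}=(B+o(1))z/4,\tag{3.6}$$
where $\tilde g\in U$ and $\tilde g\to x_Ne_N$.

**II. The remaining approximants.** For $k\ge N$ and $z/4\le\zeta\le Bz$ set
$$\lambda(\zeta):=(\varepsilon+\zeta)(\zeta/K)^{q'-1},\qquad\Gamma(k,\zeta):=h-\zeta e-\lambda(\zeta)S^ka.$$
By (3.4), $\lambda(\zeta)=O(1/m)$ and $\lambda(\zeta)=o(\varepsilon+\zeta)$.

We locate the multiple $\mu\Gamma(k,\zeta)$ nearest to $f$. The residual is
$$(1-\mu)Re_1+(\varepsilon+\mu\zeta)e+\mu\lambda(\zeta)S^ka.$$
For $0\le1-\mu\le2(\varepsilon+\zeta)\zeta/R^2$, Lemma 3.2 applies to it. Since $K=\kappa V$, it gives
$$w(h)=(1+o(1))\frac{(1-\mu)R^2}{\varepsilon+\zeta},\qquad w(u_l)=(1+o(1))\frac\zeta V\,a^*_{l-k}.$$
So $w(\Gamma(k,\zeta))=w(h)-\zeta+O(\zeta/m)$ has opposite signs at the two ends of this range of $\mu$. The optimal $\mu$ therefore lies in the range, and $\mu=1+o(1)$. The corresponding functional $w=w_{k,\zeta}$ satisfies
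$$\begin{gathered}w(\Gamma(k,\zeta))=0,\qquad w|_U=0,\qquad w(e)=1,\\ w(h)=(1+o(1))\zeta,\qquad w(u_l)=(1+o(1))\frac\zeta V\,a^*_{l-k}.\end{gathered}\tag{3.7}$$
By strict convexity and smoothness, it depends continuously on $\zeta$.

We define $\zeta_k$ and $b_k:=\lambda(\zeta_k)S^ka$ for $N\le k\le m$ by induction, starting from (3.6) and $b_{N-1}:=0$. Write $\Gamma_k:=\Gamma(k,\zeta_k)$ and $w_k:=w_{k,\zeta_k}$. We require $w_k(\Gamma_{k-1})=0$. By (3.7), this says that $\zeta_k$ solves
$$\zeta_{k-1}-\zeta=w_{k,\zeta}\bigl(\lambda(\zeta)S^ka-b_{k-1}\bigr).\tag{3.8}$$

Suppose $z/2\le\zeta_{k-1}\le Bz/2$. On $[\zeta_{k-1}/2,2\zeta_{k-1}]$ the right side of (3.8) is $O(z/m)$. The intermediate value theorem gives a solution, and $\zeta_k/\zeta_{k-1}=1+O(1/m)$. In particular, $z/\eta\le\zeta_N\le Bz/2$.

For $k>N$, we use $\langle S^ka^*,S^ka-S^{k-1}a\rangle=-c_0$ in (3.8) and obtain
$$\zeta_{k-1}-\zeta_k=(\xi+o(1))\,\zeta_k\lambda(\zeta_k)>0.\tag{3.9}$$
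By (3.3),
$$J_\varepsilon(\zeta_k)-J_\varepsilon(\zeta_{k-1})=\frac{\xi+o(1)}{K^{q'-1}}\le\frac{1+\eta}{m}J_\varepsilon(z).$$
Also $J_\varepsilon(\zeta_N)\le\eta J_\varepsilon(z)$ by (2.3). Thus $J_\varepsilon(\zeta_k)\le(1+2\eta)J_\varepsilon(z)$, and (2.3) gives
$$\zeta_k\ge z/(1+2\eta).\tag{3.10}$$
This closes the induction.

Let $G_k$ be the multiple of $\Gamma_k$ nearest to $f$, and $f_k:=f-G_k$. Applying $F_e$ to $f_m$, we find that for large $m$
$$\|f_m\|\ge\varepsilon+(1+o(1))\zeta_m\ge\varepsilon+z/(1+3\eta).\tag{3.11}$$

**III. The remaining greedy steps.** Define $\varphi_k:=\chi_k/\|\chi_k\|$, where
$$\chi_N:=\Gamma_N-\Gamma_{N-1},\qquad\chi_k:=\frac{\zeta_{k-1}\Gamma_k-\zeta_k\Gamma_{k-1}}{\zeta_k\lambda(\zeta_k)}\quad(N<k\le m).$$
Then $\operatorname{span}(G_{k-1},\varphi_k)=\operatorname{span}(\Gamma_{k-1},\Gamma_k)$, and $w_k$ annihilates this plane. Hence $G_k$ is its unique point nearest to $f$. By Remark 2.1, it only remains to check the selection rule.

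We have $\chi_N=-\tilde g+(\zeta_{N-1}-\zeta_N)e-b_N$, so $\varphi_N\to\psi_N$. For $k>N$ the component of $\chi_k$ along $e$ cancels exactly, and (3.9) gives
$$\varphi_k=\nu^{-1}(\xi h+S^{k-1}d)+o(1).\tag{3.12}$$
The remainder is a combination of $h$ and at most $2n+1$ vectors $u_l$, with coefficients $o(1)$.

We claim that for large $m$ and $0\le j<m$,
$$F_j(\varphi_{j+1})>(1-2\eta)|F_j(h)|,\qquad F_j(\varphi_{j+1})>|F_j(\varphi_k)|\quad(k\ne j+1).\tag{3.13}$$

Let $j<N$. For $h$ and for $k\le N$, the claim follows by continuity from the strict inequalities of part I. For $k>N$, the functional $F_j$ vanishes on $Y$, so (3.3) and (3.12) give $|F_j(\varphi_k)|\le\frac34|F_j(h)|$.

Let $j\ge N$, so that $F_j$ is a positive multiple of $w_j$. By (3.7) and (3.12),
$$w_j(\varphi_k)=\frac{\zeta_j}{\nu V}\bigl(c_{k-j}-c_0+o(1)\bigr),\qquad k>N.$$
For $k=j+1$ this equals $(\theta+o(1))\zeta_j$. By (3.2), it is strictly smaller in modulus for every other $k>N$. Next, $w_j(\varphi_N)=O(z/m)$. For $k<N$,
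$$w_j(\varphi_k)=(s+o(1))\zeta_j-\beta,\qquad s\in\{1-\eta,\ 1/2,\ 0\}.$$
Since $0<\beta\le\zeta_j/2$, the modulus is at most $(1-\eta+o(1))\zeta_j$. Finally, $w_j(h)=(1+o(1))\zeta_j$. As $\theta>1-\eta$, this proves (3.13).

**IV. Conclusion.** Apply Lemma 2.2 with $\sigma_k:=F_{k-1}(\varphi_k)/t$ and with $t/(1-2\eta)$ in place of $A$. By (3.13), our sequence is a realization of the WGAFR for the resulting dictionary. If $t=1$, it is the only one.

By homogeneity, it suffices to prove the theorem for $A=t$ and a noise level $\varepsilon_0\le t$. In that case $z_m=z(\varepsilon_0)$. Carry out the construction with $\varepsilon:=\varepsilon_0/(1-2\eta)$, and multiply $f$ and $h$ by $1-2\eta$. Since $J_{s\varepsilon}(sz)=s^{-q'}J_\varepsilon(z)$, inequality (2.3) gives $(1-2\eta)z(\varepsilon)\ge(1-2\eta)^{q'}z_m$. By (3.11), the error is at least
$$\varepsilon_0+\frac{(1-2\eta)^{q'}}{1+3\eta}\,z_m.$$
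As $\eta$ was arbitrarily small, the theorem follows. $\square$

## 4. The lower bound for the WCGA

Here we prescribe the residuals and their norming functionals, and then construct a norm that fits them.

**Proof of Theorem 1.3.** Assume $A=1$, write $T:=T_m$, and fix $\eta\le1/10$ and $r\in(1/K,1)$. In this proof, $O$ and $o$ refer to $\min(T,T\varepsilon^2)\to\infty$, uniformly in $\tau$ and in the indices. Let $|\cdot|$ be the usual norm of $\ell_2$, with orthonormal basis $e,e_0,e_1,\dots$.

**I. The residuals and functionals.** Set $t_k:=1$ for $k>m$, and
$$\Lambda:=\frac{2(1-5\eta)}{r},\qquad L:=\frac{\eta^2T}{4},\qquad s_k:=\frac{\Lambda}{\eta T+T_k},\qquad\varrho_k:=\Bigl(1-\frac{t_k^2}{L}\Bigr)^{1/2}.$$
Then $rLs_0\le\eta/2$, $s_0=o(\varepsilon^2)$ and $s_k/s_{k-1}\ge\varrho_k^2$. The vectors
$$v_k:=\sum_{l>k}t_l\,\varrho_{k+1}\cdots\varrho_{l-1}\,e_l$$
satisfy $|v_k|^2=L$, by telescoping, and $\langle v_j,v_k\rangle=L\varrho_{j+1}\cdots\varrho_k$ for $j<k$.

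Put $h:=(1-\eta)L^{-1/2}e_0$ and $f:=\varepsilon e+h$. For $0\le k\le m$ define
$$G_k:=\frac2L\sum_{l=1}^kt_le_l,\qquad f_k:=f-G_k,$$
$$g_k:=s_k(\sqrt L\,e_0+v_k),\qquad W_k:=\Bigl(\varepsilon+\frac{(1-3\eta)s_k}{\varepsilon}\Bigr)e+g_k.$$
We add one index $\infty$ for the noise, with $f_\infty=W_\infty:=\varepsilon e$, $g_\infty:=0$ and $s_\infty:=0$. For all indices,
$$y_i^2:=\langle W_i,f_i\rangle=\varepsilon^2+2(1-2\eta)s_i.$$
We claim that
$$Q_{ij}:=\frac{y_j^2-y_i^2}{2}+\langle W_i,f_i-f_j\rangle-\frac r2|W_i-W_j|^2\ge\Bigl(\frac\eta2-o(1)\Bigr)|s_i-s_j|.\tag{4.1}$$

First, $|W_i-W_j|^2=|g_i-g_j|^2+o(1)|s_i-s_j|$. For $j<k\le m$,
$$|g_j-g_k|^2=2L(s_j-s_k)^2+2Ls_js_k(1-\varrho_{j+1}\cdots\varrho_k).$$
The last term is at most $(1+o(1))s_js_k(T_k-T_j)=(1+o(1))\Lambda(s_j-s_k)$. Hence
$$\frac r2|g_j-g_k|^2\le(1-4\eta)(s_j-s_k),\qquad\frac r2|g_k|^2=rLs_k^2\le\frac\eta2s_k.$$
Now (4.1) follows by evaluating its middle term in four cases.

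- If $j<i\le m$, the term is zero.
- If $i=\infty$, it is also zero.
- If $i\le m$ and $j=\infty$, it equals $(1-\eta)s_i$.
- If $i<j\le m$, it equals
$$2s_i\sum_{l=i+1}^j(1-\varrho_l^2)\,\varrho_{i+1}\cdots\varrho_{l-1}\ge2s_i(1-\varrho_{i+1}^2\cdots\varrho_j^2)\ge2(s_i-s_j).$$

**II. The norm.** Put
$$Z_i:=\frac{f_i-rW_i}{1-r},\qquad n_i^2:=\langle W_i,Z_i\rangle=\frac{y_i^2-r|W_i|^2}{1-r}.$$
The last expression is a quadratic polynomial in $s_i$. Its value at $0$ is $\varepsilon^2$, and its derivative is $O(1)$ on $[0,s_0]$. Therefore $n_i=(1+o(1))\varepsilon$ and $(n_i-n_j)^2=o(1)|s_i-s_j|$. Expanding the inner products and using (4.1), we get
$$n_in_j-\langle W_i,Z_j\rangle=\frac{Q_{ij}}{1-r}-\frac{(n_i-n_j)^2}{2}\ge0.\tag{4.2}$$
The quantities $|h|^2$, $|G_k|^2$ and $|g_k|^2$ are $O(1/T)=o(\varepsilon^2)$. Thus $W_i/n_i\to e$ and $Z_i/n_i\to e$. In particular, $\langle W_i,Z_j\rangle>0$.

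Let $\mathcal N$ be the norm whose unit ball is the convex hull of the points $\pm Z_i/n_i$ and the ellipsoid
$$(1+\eta)^2\langle x,e\rangle^2+|x-\langle x,e\rangle e|^2\le1.$$
Let $\mathcal N_*$ be its dual norm. By (4.2) and the limits just noted,
$$\mathcal N(Z_i),\ \mathcal N_*(W_i)\le n_i,\qquad\mathcal N(v),\ \mathcal N_*(v)\le|v|\quad(v\perp e).\tag{4.3}$$
Define
$$\|x\|^2:=\inf\bigl\{r|x'|^2+(1-r)\mathcal N(x'')^2:\ x=rx'+(1-r)x''\bigr\}.$$
Both $\mathcal N(x)$ and $\|x\|$ lie between $(1-o(1))|x|$ and $(1+\eta)|x|$. Replacing $x'$ by $x'\pm v/r$ gives
$$\|x+v\|^2+\|x-v\|^2\le2\|x\|^2+\frac2r|v|^2\le2\|x\|^2+2K\|v\|^2.$$
So the convex function $s\mapsto\|x+sv\|^2$ becomes concave after subtraction of $Ks^2\|v\|^2$. It is therefore differentiable, and (1.3) holds with $q=2$.

**III. The run of the WCGA.** By the Cauchy–Schwarz inequality, the dual norm satisfies $\|w\|_*^2\le r|w|^2+(1-r)\mathcal N_*(w)^2$. Hence (4.3) gives $\|f_i\|\le y_i$ and $\|W_i\|_*\le y_i$. Since $\langle W_i,f_i\rangle=y_i^2$, we conclude that
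$$\|f_i\|=y_i,\qquad F_{f_i}=W_i/y_i.$$
In the same way, $\|v\|=|v|$ for $v\perp e$. In particular, $\|f-h\|=\varepsilon$, $\|h\|<1$ and $\|e_k\|=1$.

The functional $W_k$ annihilates $e_1,\dots,e_k$, so $G_k$ is a best approximant from their span. The same functional $W_k/y_k$ norms the residual of any other best approximant. Furthermore, for $l\ge1$,
$$\langle W_{k-1},e_k\rangle=t_ks_{k-1},\qquad0\le\langle W_{k-1},e_l\rangle\le s_{k-1},\qquad\langle W_{k-1},h\rangle=(1-\eta)s_{k-1}.$$
Lemma 2.2, with $\sigma_k:=s_{k-1}/y_{k-1}$, gives a dictionary for which $\varphi_k=e_k$ is an admissible choice. If $\tau=\{1\}$, it is the only choice. Finally,
$$\|f_m\|^2-\varepsilon^2=2(1-2\eta)s_m=\frac{4(1-2\eta)(1-5\eta)}{r(1+\eta)T}.$$
Taking $\eta$ small and $r$ close to $1/K$ completes the proof. $\square$

## 5. A remark on Hilbert spaces

By Theorem 1.2 with $p=2$, a search over the plane spanned by $G_{m-1}$ and $\varphi_m$ cannot give a constant below $4$. One more direction is enough to do better. In this section $T_m=\sum_{k\le m}t_k^2$.

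**WGAFR with averaging.** Start with $G_0=\Sigma_0:=0$. At step $m$ choose $\varphi_m$ as before, put
$$\Sigma_m:=\Sigma_{m-1}+(T_m^2-T_{m-1}^2)G_{m-1},$$
and let $G_m$ be the orthogonal projection of $f$ onto $\operatorname{span}(G_{m-1},\Sigma_m,\varphi_m)$.

The algorithm does not need to know $\varepsilon$, $A$, or the total number of steps.

**Theorem 5.1.** *In a Hilbert space, under (1.1), both the WGAFR with averaging and the WCGA satisfy*
$$\|f_m\|^2\le\varepsilon^2+C_0A^2/T_m,\qquad C_0:=2\sqrt2\,\ln(1+\sqrt2)<2.493.$$

**Proof.** For both algorithms $f_k$ is orthogonal to $G_k$ and $\Sigma_k$. Put $y_k:=\|f_k\|$ and $x_k:=(y_{k-1}^2-y_k^2)^{1/2}$. Then
$$x_k\ge\langle f_{k-1},\varphi_k\rangle\ge t_k\langle f_{k-1},h\rangle/A.$$
Let $u_k:=T_k/T_m$, $\mu_k:=u_k^2-u_{k-1}^2$ and $v:=\sum_{k\le m}\mu_kf_{k-1}$. The orthogonality relations give
$$\langle f_{k-1},f\rangle=y_{k-1}^2,\qquad\Bigl\langle f_{k-1},\sum_{j<k}\mu_jf_{j-1}\Bigr\rangle=u_{k-1}^2y_{k-1}^2.$$
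Summation by parts now yields
$$\langle v,f\rangle=y_m^2+\sum_ku_k^2x_k^2,\qquad\|v\|^2=\sum_k(u_k^4-u_{k-1}^4)y_{k-1}^2=y_m^2+\sum_ku_k^4x_k^2.$$
We insert these into $\varepsilon^2\ge2\langle v,f-h\rangle-\|v\|^2$ and discard the nonnegative terms with $t_k=0$. This gives
$$y_m^2-\varepsilon^2\le\sum_k\Bigl(\frac{2A\mu_k}{t_k}x_k-u_k^2(2-u_k^2)x_k^2\Bigr)\le A^2\sum_k\frac{\mu_k^2}{t_k^2u_k^2(2-u_k^2)}.$$
Let $\bar u_k:=(u_{k-1}+u_k)/2$. On $[0,1]$ the function $u^2(2-u^2)$ is increasing and $1/(2-u^2)$ is convex. Hence the last sum is at most
$$\frac4{T_m}\sum_k\frac{u_k-u_{k-1}}{2-\bar u_k^2}\le\frac4{T_m}\int_0^1\frac{du}{2-u^2}=\frac{C_0}{T_m}.\qquad\square$$

Corollary 1.4 follows from (1.5), Theorem 1.2 with $p=K+1$ and $\varepsilon=A$, Theorem 1.3, and Theorem 5.1.

## 6. Discussion

The closest earlier results are upper bounds. Barron, Cohen, Dahmen and DeVore [BCDD] proved $\|f_m\|^2\le\varepsilon^2+4A^2/m$ for the Orthogonal Greedy Algorithm, together with a similar bound for a relaxed algorithm with prescribed parameters. Temlyakov [T] proved (1.2), and Dereventsov and Temlyakov [DeT] extended it to the class of weak biorthogonal greedy algorithms. The proof of Theorem 1.1 follows the scheme of these papers. The only change is that the recurrence is integrated without first being simplified.

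Lower bounds of the right order follow from best $m$-term approximation; see [DGDS] for rates in Banach spaces. For noiseless data in Hilbert space, Burusheva and Temlyakov [BT] gave examples with error $(2(m+1))^{-1/2}$ for the orthogonal and relaxed greedy algorithms. Theorem 1.2 cannot be obtained from best approximation. In Hilbert space, Maurey's sampling argument bounds the squared best $m$-term error by $\varepsilon^2+A^2/m$, so the factor $4$ is caused by the algorithm. We know of no earlier determination of the worst-case error of the WGAFR for noisy data.

Several of our tools have precedents. For $p<2$, the number $K_p$ is the constant that appears in Pinelis's sharp von Bahr–Esseen inequality [P]. Building a dictionary together with a prescribed sequence of residuals is the method behind the lower bounds for the Pure Greedy Algorithm in [LiT] and [KS]. The inequalities $Q_{ij}\ge0$ in Section 4 are the interpolation conditions for smooth convex functions from [THG]; here the interpolating function must also be half the square of a norm. Adding a weighted sum of past vectors to the search space, as in Section 5, is an idea from smooth optimization that goes back to Nemirovski (see [NZ] and [DrT]).

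Our examples depend on $m$, so the lower bounds concern the worst case at a given step and not the asymptotics for one fixed element. Theorem 1.2 is proved for constant weakness parameters, and Theorem 1.3 for $q=2$ and dominant noise. We have not determined the exact worst-case error of the WCGA in $L_p$.
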